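# The Cost of Optimizing the Transfer Rate of a Learning Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learner follows a past policy with some probability, called the transfer rate. Chevaleyre and Pamponet asked what it costs to optimize this rate. They bounded the cost by assuming that past actions do not affect the value of later episodes, an assumption that a learning agent violates. We determine the cost without it, for arbitrary learners. We first show that $n$ episodes of length $H$ can be run *at every rate in $[0,1]$ at once*, with exactly the right distributions, using about $\frac{\sqrt{2\pi}}{3}n^{3/2}\sqrt H$ episodes. This cost is exactly optimal. Its order is necessary even to match tabular Q-learning on deterministic tasks, where every scheme that adapts the rate of a single Q-table fails. We also find the minimax regret of tuning up to constant factors, for any number of rates and any power-law learning curve. In particular, if some unknown rate gives regret at most $c\sqrt t$, the minimax regret after $T$ episodes is of order $\min\{T,cH^{1/6}T^{2/3}\}$.

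## 1 Introduction

A reinforcement learning agent in a large environment can save much exploration by reusing a policy from an earlier task. In Probabilistic Policy Reuse (PPR) [2], it follows that policy with probability $\varphi$ at each step, and acts as a Q-learner otherwise. The best $\varphi$ depends on the unknown task. Parameters of this kind have been tuned in several ways:

- **By a bandit.** AdaTran [1] keeps one learner and lets a continuum-armed bandit algorithm [3] choose $\varphi$ before each episode. Agent57 [4] selects its exploration parameters in a similar way. The analyses in [1, 5] assume that the value of a parameter is unaffected by past actions, or is Lipschitz and rarely changes.
- **By importance weighting.** When the policies are frozen, one episode is informative about many of them, and the regret grows as $\sqrt T$ [6].
- **By model selection.** Corralling and regret balancing [7, 8, 9] apply to learning agents, but to finitely many. Reducing an interval to a grid has relied on an analysis of the particular learner, as for $\epsilon$-greedy in [8].
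- **By a population.** Copies of the learner are saved, cloned and perturbed [10], with no guarantee relative to the best fixed parameter.

The difficulty is that a rate matters through what the agent learns under it. The proper benchmark is therefore the agent that would have used the best rate *from the start*. That agent collects different data and holds a different policy.

In this paper, we find the cost of competing with this benchmark. We assume no stability of the learner and no Lipschitz condition. There are three results.

1. One can run a learner at all rates simultaneously, without approximation. We give the optimal expected number of episodes exactly (Theorem 5). It is of order $n^{3/2}\sqrt H$, whereas the usual device of sharing a random seed needs order $n^2H$. The construction extends to any real parameter on which the action probabilities depend smoothly (Theorem 4).
2. We give the minimax regret of tuning $d$ rates, with no logarithmic gap (Theorem 10). For one rate and a $\sqrt t$ learner, the exponent is $2/3$. This is the exponent obtained in [1], but it now holds against the optimal value of the task and cannot be improved.
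3. The order $n^{3/2}\sqrt H$ is necessary for PPR with Q-learning itself, and single-table schemes such as AdaTran cannot attain it (Theorem 11).

Some ingredients are known. That $m$ tosses distinguish about $\sqrt m$ biases is classical in universal coding [11]. Our coupling chains infinitesimal versions of the maximal agreement coupling of two processes [12, 13]. Makur and Singh [14] minimize the expected number of distinct values in a coupling of finitely many laws, under a condition on these laws. Here we need a continuum of laws, optimality at all times simultaneously, and a construction that works in an unknown environment. Our index rule is a variant of the optimistic index in [8].

After the preliminaries, we describe the learners and recast tuning as a coupling problem. We then present the wrapper, prove that its regret is optimal, and finally turn to Q-learning.

## 2 Preliminaries

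We consider MDPs with finitely many states and actions. An episode starts from a fixed distribution and ends in an absorbing state or after $H$ steps. One absorbing state may be designated as the *goal*. The *return* of an episode is its sum of rewards, discounted by $\gamma\in(0,1]$. Let $V^*$ be the largest expected return. The *regret* of an algorithm after $t$ episodes is $tV^*$ minus its expected total return. Whenever we discuss regret, returns lie in $[0,1]$.

The Bernstein basis polynomials, used in [1] to describe value functions, appear here through the sum of their maxima:
$$S_m=\sum_{k=0}^m\max_{\varphi\in[0,1]}\binom mk\varphi^k(1-\varphi)^{m-k}.$$
This is the Shtarkov sum of $m$ coin tosses, and $S_m\sim\sqrt{\pi m/2}$ [11].

We write $x^+$ and $x^-$ for the positive and negative parts of $x$. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on the parameters $d$ and $\beta$ introduced below.

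## 3 Transfer Learners Driven by Coins

PPR uses its rate only to toss coins. This is the sole property that we retain.

**Definition 1.** *A learner with $d$ rates is any randomized algorithm with memory which, before episode $t$, receives a block of coins $z_t\in\{0,1\}^{d\times H}$. It then plays the episode and updates its memory. It runs at rate $\varphi\in[0,1]^d$ if all coins are independent and those in row $i$ have mean $\varphi_i$. It has no other access to $\varphi$.*

| Use of the coins at step $h$ | Learner |
|---|---|
| Follow the past policy $\bar\pi$ if the coin is 1 | PPR |
| If the coin is 1, follow $\bar\pi$ with probability $0.95^h$ | PPR-decay |
| The first coin selects $\bar\pi$, the second a random action | PPR with $\varphi$ and $\epsilon$ both tuned |
| Follow the first of $\bar\pi_1,\dots,\bar\pi_d$ whose coin is 1 | Reuse of a policy library |

**Table 1.** Examples. In the remaining cases the agent follows its own policy, learned by any method.

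A *wrapper* does not know the MDP. It may choose the coins, keep several copies of the learner, and save or restore their memories between episodes. Every episode played by any copy is counted. Our lower bounds allow the wrapper to be an arbitrary algorithm that knows the learner's code.

## 4 Optimization of the Transfer Rate as a Coupling Problem

We work first with a more general process of $n$ rounds and one parameter $\theta\in[0,1]$. After a history $v$, the agent draws a symbol $z$ with known probability $p_\theta(z\mid v)$. The environment replies $o$ with unknown probability $K(o\mid v,z)$, which does not depend on $\theta$. The history $(v,z,o)$ is a *child* of $v$. The process can be restarted from any history already generated.

Both alphabets are finite. Each function $\theta\mapsto p_\theta(z\mid v)$ is either identically zero, or continuously differentiable on $[0,1]$ and positive on $(0,1)$. Let $P_\theta(v)$ be the probability of $v$, and $|v|$ its number of rounds. We discard histories whose probability is identically zero. A history is *complete* if $|v|=n$.

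**Definition 2.** *A sweep is a random piecewise constant family $(X^\theta)_{\theta\in[0,1]}$ of complete histories such that $X^\theta$ has law $P_\theta$ for every $\theta$.*

We will move $\theta$ continuously and, from time to time, roll back the current history and regenerate its end. Fix $\theta\in(0,1)$ and let $D(v)=\partial_\theta P_\theta(v)$. The empty history has $D=0$, and $D(v)$ is the sum of $D(w)$ over the children $w$ of $v$. For $|v|<n$ we may therefore define
$$g(v)=\sum_w D(w)^+-D(v)^+=\sum_wD(w)^--D(v)^-\ \ge 0,$$
$$k^\pm(w\mid v)=\frac{D(w)^\pm}{D(v)^\pm+g(v)},$$
with $0/0=0$. For a complete history $x$, let $k^\pm(x\mid v)$ be the product of these weights along the path from $v$ to $x$, and zero if $x$ does not extend $v$.

**Lemma 3.** *If $g(v)>0$, then $k^+(\cdot\mid v)$ and $k^-(\cdot\mid v)$ are probability distributions on complete histories. For every complete $x$ and every $t\le n$,*
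$$D(x)^\pm=\sum_{|v|<n} g(v)\,k^\pm(x\mid v),\qquad \sum_{|v|<t}g(v)=\frac12\sum_{|w|=t}|D(w)|.\tag{1}$$

*Proof.* The weights $k^\pm(w\mid v)$ sum to one over the children whenever their denominator is positive. A child of positive weight has $D(w)^\pm>0$, so its own denominator is positive. This proves the first claim.

Iterating $D(w)^\pm=(D(v)^\pm+g(v))k^\pm(w\mid v)$ from the empty history gives the first identity. The sum of $g(v)$ over $|v|<t$ telescopes to $\sum_{|w|=t}D(w)^+$. Since $\sum_{|w|=t}D(w)=0$, the second identity follows. ∎

The procedure is as follows. Generate $X^{1/2}$ by an ordinary run, and let $\theta$ increase from $1/2$ to $1$. When the current history is $x$, roll back to its prefix $v$ with intensity
$$\frac{g(v)\,k^-(x\mid v)}{P_\theta(x)}\quad\text{per unit of }\theta,\tag{2}$$
and replace $x$ by a history drawn from $k^+(\cdot\mid v)$. To cover $[0,1/2]$, start again from $X^{1/2}$ and apply the same rule to the family $P_{1-\theta}$.

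**Theorem 4.** *This procedure produces a sweep and can be run without knowing $K$. For each $t\le n$, the expected number of executions of round $t$ is*
$$1+\frac12\int_0^1\sum_{|w|=t}|\partial_\theta P_\theta(w)|\,d\theta.\tag{3}$$
*If every function $\theta\mapsto P_\theta(w)$ is unimodal, then (3) equals $\sum_{|w|=t}\max_\theta P_\theta(w)$, and no sweep has fewer distinct prefixes of length $t$ on average.*

*Proof.* *Laws.* On compact subintervals of $[1/2,1)$, the intensities (2) are bounded, by (1). They define a finite-state Markov chain indexed by $\theta$. Under the law $P_\theta$, the total flow through a prefix $v$ is $g(v)$. By (1), the flow into a complete history $y$ is then $D(y)^+$, and the flow out of it is $D(y)^-$. Their difference is $\partial_\theta P_\theta(y)$. Thus $P_\theta$ solves the forward equation, and by uniqueness it is the law of $X^\theta$. The other half of the interval is symmetric.

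*Cost.* A rollback to $v$ executes round $t$ again exactly when $|v|<t$. Integrating the second identity in (1), and adding the initial run, gives (3). In particular, there are almost surely finitely many rollbacks. The limits $X^0$ and $X^1$ therefore exist, and have the right laws by continuity.

*Implementation.* Write $P_\theta(v)=L_\theta(v)\kappa(v)$, where $L_\theta$ collects the known factors $p_\theta$ and $\kappa$ the factors $K$. With primes denoting derivatives in $\theta$,
$$g(v)=\kappa(v)\Big(\sum_zL'_\theta(v,z)^+-L'_\theta(v)^+\Big),$$
$$k^\pm\big((v,z,o)\mid v\big)=\frac{L'_\theta(v,z)^\pm}{\sum_{z'}L'_\theta(v,z')^\pm}\,K(o\mid v,z).$$
All factors $K$ cancel in (2). To sample from $k^+$, one draws each symbol from the known fraction above and lets the environment reply.

*Optimality.* For a unimodal function,
$$\int_0^1|\partial_\theta P_\theta(w)|\,d\theta=2\max_\theta P_\theta(w)-P_0(w)-P_1(w).$$
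Summing over $w$ evaluates (3). In any sweep, $w$ occurs as a prefix with probability at least $P_\theta(w)$ for each $\theta$, which gives the lower bound. ∎

By the Cauchy–Schwarz inequality, the integrand in (3) is at most $\sqrt{I_t(\theta)}$, where $I_t$ is the Fisher information of the first $t$ rounds. Any parameter with bounded information per round can thus be swept with order $\sqrt t$ executions of round $t$. For $m$ coin tosses the information is $m/(\theta(1-\theta))$, so
$$S_m\le1+\tfrac\pi2\sqrt m\le3\sqrt m.\tag{4}$$

## 5 SweepTran: A Generic Wrapper for Learning Agents

Apply Theorem 4 to one row of coins, with $H$ tosses per round and no environment. The functions $\varphi^k(1-\varphi)^{tH-k}$ are unimodal, so there are on average $S_{tH}$ distinct prefixes of $t$ rounds.

Doing this independently for the $d$ rows gives a *coin sweep* $(Z^\varphi)_{\varphi\in[0,1]^d}$. Each $Z^\varphi$ is a sequence of $n$ blocks tossed at rate $\varphi$. The distinct prefixes of length $t$ form a Cartesian product over the rows, so their expected number is $S_{tH}^d$.

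**Algorithm 1** SweepTran

```
draw a coin sweep of length n
for t = 1, ..., n do
    for each distinct prefix (z_1, ..., z_t) in the sweep do
        restore the memory saved for (z_1, ..., z_{t-1})
        play one episode with block z_t and save the memory
    end for
end for
```

Call a wrapper *lossless* if, in every MDP and for every $\varphi$, it reaches the goal with at least the probability that the learner at rate $\varphi$ does so within $n$ episodes.

**Theorem 5.** *Let $C(n)=\sum_{t=1}^nS_{tH}^d$.*

*(a) For every learner and MDP, SweepTran plays $C(n)$ episodes on average. For every $\varphi$, its run along $Z^\varphi$ has exactly the law of $n$ episodes at rate $\varphi$. In particular, it is lossless.*

*(b) There is a learner for which every lossless wrapper plays at least $C(n)$ episodes on average in some MDP.*

*For $d=1$, we have $C(n)\sim\frac{\sqrt{2\pi}}3n^{3/2}\sqrt H$ as $n\to\infty$.*

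*Proof.* (a) One episode is played per distinct prefix. The sweep is drawn before any interaction. Conditionally on it, each branch is an ordinary run with the given coins, and $Z^\varphi$ has the required law.

(b) Consider one-step MDPs with one action for each sequence $w$ of $1$ to $n$ blocks. The learner plays the sequence of blocks that it has received so far. In the MDP $\mathcal M_w$, only action $w$ reaches the goal. In $\mathcal M_0$, no action does.

At rate $\varphi$, the learner succeeds in $\mathcal M_w$ with the probability $P_\varphi(w)$ of tossing $w$. A wrapper behaves identically in $\mathcal M_w$ and $\mathcal M_0$ until it plays $w$. If it is lossless, it must therefore play $w$ in $\mathcal M_0$ with probability at least $\max_\varphi P_\varphi(w)$. Summing over $w$ gives $C(n)$.

The asymptotic formula follows from $S_m\sim\sqrt{\pi m/2}$. ∎

**Corollary 6.** *Suppose that returns lie in $[0,1]$ and that the learner outputs a policy after $n$ episodes. Let $W_n(\varphi)$ be the expected value of this policy at rate $\varphi$. With $O(n(nH)^{d/2})$ episodes on average, a wrapper can output a policy of expected value at least $\sup_\varphi W_n(\varphi)-O(n^{-1/2})$.*

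*Proof.* SweepTran yields $J$ policies, with $\mathbb EJ=S_{nH}^d$. The best of them has expected value at least $\sup_\varphi W_n(\varphi)$. The MOSS algorithm has regret $O(\sqrt{JN})$ in $N$ pulls of $J$ arms with rewards in $[0,1]$ [15]. Run it on the policies with $N=nJ$, and output the policy used in a uniformly random pull. The cost follows from (4). ∎

We now take into account the reward lost during tuning. Fix $c\ge1$ and $\beta\in(0,1)$, and let $\rho(t)=ct^\beta$. An MDP is *admissible* for a learner if there is a rate $\varphi^*$ at which the learner has regret at most $\rho(t)$ for all $t\le T$. Nothing is assumed about other rates. Set
$$m_n=(nH)^{d/2},\qquad A_n=\frac{T\rho(n)}n,\qquad B_n=m_n\rho(n)+\sqrt{m_nT}.$$

We turn a sequence of $n$ blocks into an *arm*. Its first $n$ pulls run a fresh copy of the learner on these blocks. Later pulls replay episodes $1,\dots,n$ cyclically. Each replay uses the same block and the memory saved before the original episode, with fresh randomness. Let $G_i(t)$ be the total return of the first $t$ pulls of arm $i$, and let $t_i$ be its current number of pulls.

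**Algorithm 2** Online SweepTran

```
b ← max{ρ(n), sqrt(T / m_n)}
draw r = ⌈2/β⌉ independent coin sweeps of length n
create one arm for each distinct sequence of each sweep
for each of the T episodes do
    pull an arm maximizing (G_i(t_i) + b) / t_i     (+∞ if t_i = 0)
end for
```

**Proposition 7.** *For every $n\le T$, every learner and every admissible MDP, Algorithm 2 has regret $O(A_n+B_n)$.*

*Proof.* Generate the infinite sequence of pulls of every arm in advance. Define
$$Y_i(t)=tV^*-G_i(t),\qquad \xi_i=\sup_{t\ge1}\frac{(Y_i(t)-b)^+}{t},\qquad \xi=\min_i\xi_i\le1.$$
The index of arm $i$ never falls below $V^*-\xi_i$. Hence an arm is pulled only when its index is at least $V^*-\xi$.

Apply this to the last pull of an arm pulled $t_i\ge1$ times in total. It gives $Y_i(t_i-1)\le b+\xi(t_i-1)$, and so $Y_i(t_i)\le 2b+\xi t_i$ because $b\ge1$. Summing over the arms and using (4), the regret is at most
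$$2b\,r\,3^dm_n+T\,\mathbb E\xi.\tag{5}$$

It remains to bound $\mathbb E\xi$. Consider the arm $i$ associated with $Z^{\varphi^*}$ in one sweep. Write $Y_i(t)=R(t)+N(t)$, where $R(t)$ sums the gaps between $V^*$ and the conditional mean of each return. The process $R$ is nondecreasing, and $\mathbb ER(t)\le\rho(t)$ for $t\le n$. A replay has the same conditional mean as the original episode, so $R(t)\le2tR(n)/n$ for $t>n$. The process $N$ is a martingale, each increment of which lies conditionally in an interval of length one.

Let $0<x\le1$. If $\xi_i>x$, then $N(t)$ or $R(t)$ exceeds $(b+xt)/2$ for some $t$. There are three cases.

- *$N(t)$ does so.* By Hoeffding's lemma, $\exp(4xN(t)-2x^2t)$ is a supermartingale. By Ville's maximal inequality, this case has probability at most $e^{-2bx}$.
- *$R(t)$ does so with $t>n$.* Then $R(n)>xn/4$, which has probability at most $4\rho(n)/(nx)$.
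- *$R(t)$ does so with $t\le n$.* Let $j\ge0$ be the least integer with $t\le2^jb/x$. Then $R(\min\{n,\lfloor2^jb/x\rfloor\})>2^jb/4$. By Markov's inequality, this case has probability at most
$$\sum_{j\ge0}\frac{4c(2^jb/x)^\beta}{2^jb}=O\big(cb^{\beta-1}x^{-\beta}\big).$$

Since $b\ge\rho(n)$, we have $cb^{\beta-1}\le(\rho(n)/n)^\beta$. Put $x_0=\max\{\rho(n)/n,1/b\}$. The three cases give $\Pr(\xi_i>x)=O((x_0/x)^\beta)$ for $x\ge x_0$.

The $r$ sweeps supply independent arms of this kind, and $r\beta\ge2$. Hence $\Pr(\xi>x)=O((x_0/x)^2)$ for $x\ge x_0$, and $\mathbb E\xi=O(x_0)$. Finally, $bm_n\le B_n$ and $Tx_0\le A_n+B_n$, so (5) is $O(A_n+B_n)$. ∎

## 6 Properties of the Minimax Regret

Let $\mathcal R(T)$ be the supremum over learners, of the infimum over wrappers, of the worst regret after $T$ episodes in an admissible MDP. We will show that Proposition 7 determines $\mathcal R(T)$. The reason is that the rate can tell the learner where to search, among about $m_n$ places.

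Fix $n\le T$, and let
$$\ell=\lfloor\sqrt{nH}\rfloor+1,\qquad\Gamma=\Big\{\frac1{2\ell},\frac2{2\ell},\dots,\frac12\Big\}^d,\qquad M=|\Gamma|\ge\max\{2,m_n\}.$$
Choose an integer $a=a(d,\beta)$ so large that $a^\beta\ge9$ and that the numbers $e_i=2d\exp(-2^ia/32)$ satisfy $\sum_{i\ge0}2^ie_i\le1$. Let
$$0<\Delta\le\Delta_0=\frac1{4a}\min\{1,\rho(n)/n\}.$$

We use one-step MDPs. A default action pays $1/2$, and each $j\in\Gamma$ labels a group of $L$ further actions. One *good* action, in group $j^*$, has mean $1/2+\Delta$. There are two families:

- In the *search family*, $L=\lceil\rho(n)\rceil$, rewards are deterministic, and the other actions of the groups pay $0$.
- In the *noisy family*, $L=1$, the groups have Bernoulli rewards, and the other means are $1/2$.

The learner plays the default action for $an$ episodes. After $\tau_i=2^ian$ episodes, for $i\ge0$, it rounds the observed frequencies of its coins to the nearest point $j_i\in\Gamma$. Phase $i$ consists of the next $\tau_i$ episodes. In the noisy family, the learner plays the action of group $j_i$ throughout the phase. In the search family, it plays the good action if it has found it. Otherwise it plays an untried action of group $j_i$, or the default action if none remains.

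**Lemma 8.** *At rate $j^*$, this learner has regret at most $\rho(t)/2$ for all $t$.*

*Proof.* For $t\le an$, the regret is $\Delta t\le(t/n)^{1-\beta}\rho(t)/(4a)\le\rho(t)/4$.

If $j_i\ne j^*$, some frequency deviates from its mean by at least $1/(4\ell)$. Since $\ell^2\le4nH$, Hoeffding's inequality bounds the probability of this event by $e_i$. Such a phase costs at most $L+\Delta\tau_i$. The phases with $j_i=j^*$ cost at most $L$ altogether. The regret at any time is therefore at most
$$\Delta an+L+\sum_ie_i(L+\Delta\tau_i)\le2(\Delta an+L)\le\tfrac92\rho(n)\le\tfrac12\rho(an).$$
This covers $t\ge an$. ∎

**Proposition 9.** *For every $n\le T$, we have $\mathcal R(T)\gtrsim\min\{T,A_n,B_n\}$.*

*Proof.* Both families are admissible by Lemma 8. In each, draw the good action uniformly.

In the search family, take $\Delta=\Delta_0$ and fix the wrapper's random bits. Consider its run when all $ML$ group actions pay zero. Let $U$ contain the first $\lfloor ML/2\rfloor$ distinct group actions tried, or all those tried if there are fewer. With probability at least $1/2$, the good action is outside $U$. In that event, the wrapper either never plays it, or plays at least $\lfloor ML/2\rfloor\ge ML/3$ actions paying zero. Its regret is thus at least
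$$\min\{\Delta_0T/2,\ ML/12\}.$$

In the noisy family, take $\Delta=\min\{\Delta_0,\sqrt{M/(32T)}\}$ and use the standard argument of [16]. Let $T_j$ count the plays of group $j$. Write $\mathbb E_j$ for expectation when $j^*=j$, and $\mathbb E_0$ when all means are $1/2$. The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\Delta)$ is at most $4\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_jT_j\le\mathbb E_0T_j+T\Delta\sqrt{2\,\mathbb E_0T_j}.$$
The average over $j$ is at most $T/M+T\Delta\sqrt{2T/M}\le3T/4$. The regret is thus at least $\Delta T/4$.

Since $\Delta_0T\asymp\min\{T,A_n\}$, the larger of the two bounds proves the claim. ∎

**Theorem 10.** *For all $T,H\ge1$, $c\ge1$ and $\beta\in(0,1)$,*
$$\mathcal R(T)\asymp\min\Big\{T,\ \min_{1\le n\le T}(A_n+B_n)\Big\}.$$
*In particular, for $\beta\ge1/2$,*
$$\mathcal R(T)\asymp\min\Big\{T,\ cT\big(H^d/T^2\big)^{\frac{1-\beta}{d+2}}\Big\}.$$

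*Proof.* The upper bound follows from Proposition 7 and the trivial bound $T$.

For the lower bound, apply Proposition 9 to the least $n$ with $A_n\le B_n$. Such an $n$ exists because $A_T\le B_T$. If $n=1$, then $B_1\ge A_1\ge T$ and we are done. Otherwise,
$$\min\{A_n,B_n\}=A_n\ge A_{n-1}/2\ge(A_{n-1}+B_{n-1})/4.$$

For $\beta\ge1/2$, the term $\sqrt{m_nT}$ is at most the geometric mean of $A_n$ and $m_n\rho(n)$. These two balance at $n=(T^2/H^d)^{1/(d+2)}$. If this value is below one, both displayed expressions equal $T$. ∎

For $d=1$ and $\beta=1/2$, this is $\min\{T,cH^{1/6}T^{2/3}\}$. For $d=1$ and $\beta<1/2$, with $c$ and $H$ fixed, the exponent of $T$ is $(3-2\beta)/(5-4\beta)$. It stays above $3/5$ however small $\beta$ is.

When $d=1$, $\gamma=1$ and $H\ge\log_2(2T)$, the lower bound also holds for a learner that uses its coins exactly as PPR does. Add an action *wait*, with zero reward, and let $\bar\pi$ always wait. The first other action collects the reward, after which the episode idles until step $H$. The learner never chooses to wait, so it reads the coins from the executed actions. At rate $j^*\le1/2$, it loses an episode with probability at most $2^{-H}$. This adds at most $1/2\le\rho(t)/2$ to the bound of Lemma 8, and the proof of Proposition 9 is unchanged.

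## 7 A Hard Task for Q-learning

The preceding learners were designed to be hard to tune. We now consider the learner of [1] itself.

The Q-table starts at zero. After every transition $(s,a,r,s')$, including the last of an episode,
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma V(s')\big),$$
where $V(s)=\max_aQ(s,a)$, and $V=0$ at absorbing states. At each step, PPR follows $\bar\pi$ with probability $\varphi$ and is $\epsilon$-greedy otherwise. Ties go to the lowest action index.

A *single-table scheme* keeps one such table. At each step it chooses between $\bar\pi$ and the $\epsilon$-greedy policy, by any rule depending on the past. This includes every schedule of rates, and AdaTran with any bandit subroutine.

**Theorem 11.** *Fix $\alpha,\gamma\in(0,1]$ and $\epsilon\in[0,1/2]$. Let $4\le H\le n$, suppose that $M=\lfloor\sqrt{n(H-1)}/100\rfloor\ge1$, and let $N\ge1000n$. There are a policy $\bar\pi$ and a finite family of deterministic tasks, with rewards in $[-1,1]$, such that:*

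*(a) On each task, PPR at some fixed rate reaches the goal within $1000n$ episodes with probability at least $0.95$.*

*(b) On a uniformly drawn task, any algorithm reaches the goal within $T$ episodes with probability at most $T/(Mn)$.*

*(c) On a uniformly drawn task, any single-table scheme reaches the goal within $N$ episodes with probability at most $3/M$. If $\epsilon=0$, one may take $N=\infty$.*

*Proof.* One entry of the table will count greedy steps. The count determines which of $M$ rooms the agent searches, and this choice is irreversible.

*Construction.* Let $m=n(H-1)$ and $W=\lceil5\sqrt m\rceil$, and put
$$k_j=\lfloor m/2\rfloor-3jW\qquad(1\le j\le M).$$
The hypotheses give $n\ge100$, $20M\le n$, $M\le W$ and $k_M\ge m/4$. Let $\delta=\gamma^H/(4nH)$, and define
$$q_0=0,\qquad q_{k+1}=(1-\alpha+\alpha\gamma)q_k+\alpha\delta.$$
This sequence is strictly increasing, and $q_k\le k\delta$. Let
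$$\sigma=\tfrac\gamma2\min_j(q_{k_j}-q_{k_j-1}),\qquad \eta=\alpha\gamma\sigma/2.$$

Each state has $A\ge n+2$ actions. The first few are *regular*, and the others are *idle*. Idle actions pay zero, and $\bar\pi$ always takes one. Table 2 defines task $0$, which has no goal. Task $(j^*,i^*)$ differs only in that action $i^*$ of $w_{j^*}$ reaches the goal and pays $1$. The family consists of these $Mn$ tasks.

| State | Regular actions | Idle actions |
|---|---|---|
| start $s_0$ | $1,\dots,n$: to $s_c$, reward $-1$. Action $n+1$: to the corridor, reward $0$ | to $\bot$ |
| counter $s_c$ | $1$: stay, reward $\delta$ | stay |
| corridor of $H-4$ states, leading to $u$ | none | forward |
| selector $u$ | $(j,l)$ for $j\le M$ and $l\le20$, in lexicographic order: to $u_j$, reward $-\eta$ | to $\bot$ |
| test $u_j$ | $1$: to $s_c$, reward $-\gamma(q_{k_j-1}+q_{k_j})/2$ | to $w_j$ |
| room $w_j$ | $1,\dots,n$: to $\bot$, reward $-1$ | to $\bot$ |

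**Table 2.** Task $0$. The state $\bot$ is absorbing. The agent acts in $u$, $u_j$ and $w_j$ at steps $H-2$, $H-1$ and $H$.

The probability that a random exploratory action is regular at some time in $N$ episodes is at most $\epsilon NH(n+1)/A$. Choose $A$ to make this at most $1/(100M)$. When $\epsilon=0$ there are no such actions, and $A=n+2$ suffices. At the cost of this probability, we may assume that every non-greedy action is idle.

*Dynamics.* The following facts hold until the goal is first reached, however the greedy steps are scheduled. Note that $V\ge0$ everywhere, since idle actions pay zero.

1. In $s_c$, the greedy action is always $1$. Indeed, an idle entry is updated to a convex combination of itself and $\gamma V(s_c)$, so it never overtakes entry $1$. Hence $V(s_c)=q_k$, where the *count* $k$ is the number of greedy steps taken in $s_c$.
2. In $s_0$, greedy steps take actions $1,\dots,n$ once each, because each becomes negative after use. They then take action $n+1$ forever, because its entry stays nonnegative and the idle entries stay zero.
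3. In $w_j$, greedy steps try the regular actions in order, and $V(w_j)=0$.
4. In $u_j$, the idle entries stay zero. The first greedy step takes action $1$, and we call it *test $j$*. If $k<k_j$, the test fails: the entry becomes negative, the action is not used again, and $V(u_j)$ stays zero. If $k\ge k_j$, the test passes: this update and all later ones have targets at least $\sigma$, so $V(u_j)\ge\alpha\sigma$ from then on.
5. In $u$, action $(j,l)$ has target at least $\eta$ if test $j$ has already passed, and $-\eta$ otherwise. Greedy steps therefore discard the regular actions in order, until they take one whose test has already passed. That action then remains the only positive one and is taken forever. We say that the agent *locks* on $j$.

*Proof of (b) and (c).* An algorithm behaves identically on task $(j,i)$ and task $0$ until it plays action $i$ in $w_j$. Its average success probability is thus the expected number of pairs $(j,i)$ that it tries on task $0$, divided by $Mn$.

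An episode tries at most one pair, which proves (b). By fact 5, a single-table scheme enters rooms at most $20M$ times before locking, and afterwards enters only one room. It tries at most $20M+n\le2n$ pairs. Its success probability is at most $2/M+1/(100M)$, which proves (c).

*Proof of (a).* Let $p=(k_{j^*}+W)/m\in[1/4,1/2]$, and choose $\varphi$ with $(1-\varphi)(1-\epsilon)=p$. Steps are then greedy independently with probability $p$.

After the $n$ episodes that go directly from $s_0$ to $s_c$, the count is binomial with parameters $m$ and $p$. By Chebyshev's inequality, with probability at least $0.99$ it lies strictly between $k_{j^*}$ and $k_{j^*}+2W$. Suppose that it does.

A failed test leaves one step in $s_c$, so it raises the count by at most one. Since $M\le W$, the count stays below $k_{j^*}+3W$ until $u_{j^*}$ is reached. Thus every test $j<j^*$ that is performed fails, and test $j^*$ passes if it is performed. Except with probability $(3/4)^{19}<0.01$, one of the first $19$ visits to $u_{j^*}$ is greedy. The agent then locks on $j^*$.

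Draw the types of all $H$ steps of each episode in advance. Call an episode *productive* if steps $1$, $H-2$ and $H$ are greedy and step $H-1$ is not. Episodes are productive independently, with probability $p^3(1-p)\ge1/100$.

On the events above, each productive episode before success uses a new action among the first $n$ of $s_0$, or a new regular action of $u$ or of $w_{j^*}$. Hence $3n$ productive episodes suffice. By Chebyshev's inequality and $n\ge100$, there are that many among the first $1000n$ episodes with probability at least $0.99$. Together with the exploratory actions, the total failure probability is at most $0.04$. ∎

On these tasks, SweepTran run to length $1000n$ succeeds with probability at least $0.95$, using $O(n^{3/2}\sqrt H)$ episodes on average. Part (b) shows that this order is optimal. Part (c) shows that replacing the bandit algorithm inside AdaTran cannot give such a guarantee.

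## 8 Conclusion

We have determined the worst-case cost of optimizing the transfer rate when the rate affects what is learned. Matching $n$ episodes of the best-tuned learner takes order $\sqrt{nH}$ full runs, and the same budget reproduces the learner at every rate. In terms of regret, tuning one rate turns $\sqrt T$ into $T^{2/3}$. These costs do not depend on the number of states or actions.

Algorithm 2 needs $T$ and the target curve $\rho$; a target bound is also an input to regret balancing [8]. The tasks of Section 7 are worst-case constructions. They use a fixed tie-breaking order, many actions when $\epsilon>0$, and finely spaced rewards when $\gamma<1$. It remains open which natural classes of tasks allow a single Q-table to be tuned safely.
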